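# Conditional Randomization Inference with Nearly Linear Unlabeled Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many unlabeled observations are needed to run the conditional randomization test when the conditional law of a binary treatment is unknown. For $n$ labeled observations and a model with $d$ parameters, existing guarantees that reproduce the oracle test for every statistic require $N\gg nd$ unlabeled observations. We show that the correct order is $(n+d)^{1+o(1)}$ for logistic and other smooth binary regression models with well-conditioned sub-Gaussian covariates. We also prove a dimension-free result. If the propensity score satisfies overlap and lies in a fixed ball of the Hilbert space of any bounded kernel, then $n^{1+o(1)}$ observations suffice, for every covariate distribution. Both exponents are optimal and are attained in polynomial time. In contrast, every method that fits a propensity score and then draws treatments independently from it needs order $n\sqrt d$ observations in the first setting and order $n^{3/2}$ in the second. Our sampler converts binary labels into almost exactly Gaussian responses through a cascade of unbalanced sample splits.

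## 1 Introduction

Testing whether a treatment $X$ is independent of an outcome $Y$ given covariates $Z$ is a basic task in feature selection and causal inference. For continuous covariates it is impossible without assumptions [19]. The conditional randomization test (CRT) of [7] assumes that the law of $X$ given $Z$ is known. It redraws the treatments from this law and recomputes a test statistic. The test is then valid for any statistic, including the output of a black-box learner, and for any outcome distribution.

In observational data the law of $X$ given $Z$ is unknown. The usual remedy is to estimate it from $N$ unlabeled observations of $(Z,X)$. Berrett et al. [4] bound the excess type I error by the total variation distance between the fitted and true laws of all $n$ treatments. They also show that this bound is tight for a given fit. For a model with $d$ parameters, it leads to the requirement $N\gg nd$; see [15, Section 3]. For a general kernel class, the dimension-free squared error of order $N^{-1/2}$ leads to $N\gg n^2$. Guarantees for diffusion samplers [21] and the smoothed residual bootstrap [22] likewise rest on accurate estimation of the conditional law. To our knowledge, it has remained open whether the costs of sample size and model complexity must multiply, even in logistic regression.

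Several lines of work avoid this cost by changing the problem. Doubly robust analyses [15] treat particular statistics and use a model for the outcome. Conditioning on a sufficient statistic [17, 11] gives exchangeable copies, but in logistic regression with continuous covariates these copies coincide with the data. Approximate sufficiency [3, 23] removes this degeneracy and gives approximately exchangeable copies that depend on the observed treatments. Nearest neighbor and local permutation methods [18, 12] need observations with nearly equal covariates, which are unavailable in high dimensions.

We show that the two costs add. For every $\epsilon>0$, a sample of size $(n+d)^{1+\epsilon}$ suffices to generate $n$ treatments whose joint law is within any prescribed inverse power of $N$ of the truth. The resulting CRT matches the oracle test in both level and power, for every statistic. For kernel classes we prove an oracle inequality that has an approximation term but no variance term. We complement these results with lower bounds for all samplers, and with polynomially larger lower bounds for samplers that draw independently from a fitted model.

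The construction starts from the Gaussian case. If the responses are Gaussian with known variance, the error of a linear predictor has known covariance. Adding the complementary Gaussian noise then makes the predictions exactly independent. With binary labels, the law of the error is unknown. We therefore convert each label into a Gaussian response. The first-order part of this conversion uses the label alone. All higher-order corrections are assigned to a small random set of observations, each of which needs its own independent Gaussian input. A larger, earlier batch supplies these inputs. Because the set is small, errors in the inputs contract by a power of $N$ from one batch to the next.

Several ingredients have precedents. Randomized maps between one-dimensional models appear in average-case reductions [5, 13], and Hermite polynomials are a standard tool for unbiased estimation [6]. Unbalanced sample splitting is used in [9] to make a first-stage error negligible, and maximal ridge leverage is used in [2]. Sample amplification [1] shows, in unconditional models, that generating data can be easier than learning. The new elements here are the sparse correction and the contraction that it produces.

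Section 2 describes the problem and the sampler. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. The proofs are in Appendices A and B.

### 1.1 Notation

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, and $\|f\|_2$ for the $L^2$ norm under the law of $Z$. Total variation distance is denoted by $\mathrm{TV}$, the semidefinite order by $\preceq$, and the adjoint of $\Phi$ by $\Phi^*$. The projection of $x$ onto $[0,1]$ is $[x]_0^1$. The constants $c$ and $C$ depend only on the quantities declared fixed in each statement. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$, uniformly over the models considered. All upper bounds are for sufficiently large $N$.

## 2 Conditional randomization using unlabeled data

### 2.1 Model setting

Let $(Z,X)\sim P$, where $X\in\{0,1\}$, and let $e(z)=\mathbb P(X=1\mid Z=z)$ be the propensity score. We observe an i.i.d. labeled sample $(Z_j,X_j,Y_j)_{j\le n}$ and an independent sample $\mathcal D$ of $N$ i.i.d. draws from $P$.

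A *sampler* is a randomized map from $(\mathcal D,Z_1,\dots,Z_n)$ to $(\widetilde X_1,\dots,\widetilde X_n)$. Its risk is

$$
R(P)=\mathrm{TV}\Big(\mathrm{law}\big((Z_j,\widetilde X_j)_{j\le n}\big),\,P^{\otimes n}\Big). \tag{1}
$$

It is a *plug-in sampler* if it computes a possibly randomized function $\widehat e$ from $\mathcal D$ and then draws $\widetilde X_j\sim\mathrm{Bernoulli}(\widehat e(Z_j))$ independently. This includes sampling from a debiased fit, a neural network or a posterior draw.

Given a statistic $T$ and $M$ copies of the treatment vector, the CRT reports the p-value

$$
\frac{1+\sum_{k=1}^M\mathbf 1\{T(\widetilde{\mathbf X}^{(k)},\mathbf Y,\mathbf Z)\ge T(\mathbf X,\mathbf Y,\mathbf Z)\}}{M+1}.
$$

We generate the copies from $M$ disjoint unlabeled samples of size $N$, on which $T$ does not depend. Given $\mathbf Z$, the copies are independent of each other and of $(\mathbf X,\mathbf Y)$. Hence the law of the p-value is within $MR(P)$ of its law under the oracle CRT, under both the null and the alternative.

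Conversely, suppose that $R(P)\to1$ and $M$ is fixed. Taking $T$ to be the indicator of an event that separates the two laws in (1) makes the p-value equal to $1/(M+1)$ with probability tending to one, even under the null. We therefore work with the risk (1).

### 2.2 Converting a label into a Gaussian response

Fix $\epsilon\in(0,1)$ and $a\ge1$, and set

$$
L=\log N,\quad \ell=e^{L^{2/3}},\quad \rho=N^{-\epsilon/5},\quad q=\ell^3\rho^2,\quad \tau=\rho/\ell,\quad J=1+\Big\lceil\frac{10a+20}{\epsilon}\Big\rceil .
$$

The factor $\ell=N^{o(1)}$ dominates every power of $L$, and $\rho^{J-1}\le N^{-2a-4}$.

We first work with an unknown function $\mu$ satisfying $|\mu|\le\rho$, a known score $B(z,x)$, and known curves $\psi_z$ such that

$$
\mathbb E[B(Z,X)\mid Z=z]=\psi_z(\mu(z)),\qquad \psi_z(0)=0,\qquad \psi_z'(0)=1. \tag{2}
$$

Section 3 specifies these objects for each model. Our aim is to generate responses with law $\mathcal N(\mu(z),1)$.

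Let $\gamma$ be the standard normal density conditioned on $[-L,L]$, and let $\Lambda(u)=\int e^{uv}\gamma(v)\,dv$. Define

$$
F_z(u,v)=\frac{e^{uv}}{\Lambda(u)}-1-v\psi_z(u),\qquad c_{z,k}(v)=\frac1{k!}\,\partial_u^kF_z(0,v).
$$

Let $H_k(w)=\rho^k\mathrm{He}_k(w/\rho)$, where $\mathrm{He}_k$ is the probabilists' Hermite polynomial. Then $\mathbb EH_k(W)=u^k$ when $W\sim\mathcal N(u,\rho^2)$.

**Definition 1** (Conversion). Flag the observation $(z,x)$ with probability $q$. If it is not flagged, draw $V$ from the density

$$
f_0(v\mid z,x)=\gamma(v)\Big(1+\frac{vB(z,x)}{1-q}\Big).
$$

If it is flagged, request a real input $w$ and let $\bar w$ be its projection onto $[-\rho L,\rho L]$. Then draw $V$ from

$$
f_1(v\mid z,w)=\gamma(v)\Big(1+\frac1q\sum_{k=2}^Jc_{z,k}(v)H_k(\bar w)\Big).
$$

Under Condition 1 below, both formulas define densities, and an input with law $\mathcal N(\mu(z),\rho^2)$ makes $V$ almost exactly $\mathcal N(\mu(z),1)$. If a formula fails to define a distribution, the procedure stops and returns zeros.

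### 2.3 The cascade

Reserve a subsample $\mathcal D_0$ of size $\lfloor N/2\rfloor$ for a pilot estimate. From the remaining data take disjoint batches $\mathcal D_1,\dots,\mathcal D_J$ of sizes $N_t=\lfloor N\ell^{-4t}\rfloor$. Flag their observations independently, and let $S_t$ be the flagged part of $\mathcal D_t$.

Let $\phi$ be a feature map into a separable Hilbert space $\mathcal H$, and let $\lambda\ge0$. For a set $S$ of observations, define $\Phi_Sh=(\langle h,\phi(Z_i)\rangle)_{i\in S}$. Write

$$
\Phi_t=\Phi_{\mathcal D_t},\qquad G_t=\Phi_t^*\Phi_t+N_t\lambda I,
$$

and let $Q$ denote the $n$ covariates of the labeled sample. The cascade proceeds as follows.

1. Convert $\mathcal D_1$ with all inputs equal to zero. Call the resulting vector $V_1$.
2. For $t=1,\dots,J-1$, put $A_t=\Phi_{S_{t+1}}G_t^{-1}\Phi_t^*$ and draw
$$
W_{t+1}=A_tV_t+\zeta_t,\qquad \zeta_t\sim\mathcal N(0,\rho^2I-A_tA_t^\top).
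$$
Convert $\mathcal D_{t+1}$ with inputs $W_{t+1}$ to obtain $V_{t+1}$.
3. Put $A_J=\Phi_QG_J^{-1}\Phi_J^*$ and return the $n$-vector
$$
U=A_JV_J+\zeta_J,\qquad \zeta_J\sim\mathcal N(0,\tau^2I-A_JA_J^\top).
$$

We replace $A_t$ by zero if $G_t$ is singular, if $t<J$ and $\|A_t\|>\rho$, or if $t=J$ and $\|A_J\|^2>\tau^2/2$.

The cascade uses a fixed number of ridge regressions, together with Gaussian draws and one-dimensional rejection sampling. It runs in expected polynomial time in real arithmetic, given access to the kernel $\langle\phi(z),\phi(z')\rangle$ and the derivatives of $\psi_z$.

## 3 Sampling properties and optimality

Let $\Sigma=\mathbb E[\phi(Z)\otimes\phi(Z)]$ and $\Sigma_\lambda=\Sigma+\lambda I$, where we assume $\mathbb E\|\phi(Z)\|^2<\infty$. Define the approximation error

$$
\mathcal A_\lambda(f)=\inf_{h\in\mathcal H}\big\{\|f-\langle h,\phi\rangle\|_2^2+\lambda\|h\|^2\big\}.
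$$

**Condition 1.**

(i) Relation (2) holds, with $|\mu|\le\rho$ and $|B|\le1/(4L)$.

(ii) For $2\le k\le J+1$, we have $|\psi_z^{(k)}|\le\ell^k$ on $[-\rho,\rho]$.

(iii) The operator $\Sigma_\lambda$ is invertible, $\langle\phi(Z),\Sigma_\lambda^{-1}\phi(Z)\rangle\le N\rho^3$ almost surely, and $n\le N\rho^3$.

Part (iii) bounds the leverage and the labeled sample size separately. It places no restriction on their product.

**Proposition 1.** *Fix $\epsilon$ and $a$, and assume Condition 1. Given $Q$, let $U_1^\star,\dots,U_n^\star$ be independent with $U_j^\star\sim\mathcal N(\mu(Z_j),\tau^2)$. Then*

$$
\mathrm{TV}\big(\mathrm{law}(Q,U),\mathrm{law}(Q,U^\star)\big)\le\tfrac12N^{-a}+\ell^{2J+3}\rho^{-1}\sqrt{n\,\mathcal A_\lambda(\mu)} .
$$

### 3.1 Binary regression with many covariates

**Condition 2.** We have $Z\in\mathbb R^d$ and $e(z)=m(\theta^\top z)$. The link $m:\mathbb R\to(0,1)$ and a constant $K\ge1$ are fixed and known, and the following hold.

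(i) All derivatives of $m$ are bounded, and $m'(t)\ge K^{-1}e^{-K|t|}$.

(ii) We have $\|\theta\|\le K$ and $\mathbb EZZ^\top\succeq K^{-1}I$.

(iii) For all unit vectors $v$ and all $t>0$, $\mathbb P(|v^\top Z|>t)\le2e^{-t^2/K}$.

The logistic link satisfies (i) with $K=4$. The covariate distribution is unknown and may be discrete or continuous.

Let $\widehat\theta$ be the average iterate of projected stochastic gradient descent on $\mathcal D_0$. We use the ball of radius $K$, the gradients $(m(\vartheta^\top Z_i)-X_i)Z_i$, and the step size $K/(L\sqrt{dN})$. Write $\widehat\eta=\widehat\theta^\top z$, and run the cascade with $\phi(z)=z$, $\lambda=0$ and

$$
\mu(z)=\frac{(\theta-\widehat\theta)^\top z}{\ell},\qquad
B(z,x)=\frac{x-m(\widehat\eta)}{\ell\,m'(\widehat\eta)},\qquad
\psi_z(u)=\frac{m(\widehat\eta+\ell u)-m(\widehat\eta)}{\ell\,m'(\widehat\eta)} . \tag{3}
$$

Finally, draw independently

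$$
\widetilde X_j\sim\mathrm{Bernoulli}\Big(\Big[\sum_{k=0}^J\frac{m^{(k)}(\widehat\theta^\top Z_j)}{k!}H_k(\ell U_j)\Big]_0^1\Big). \tag{4}
$$

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and $a\ge1$. If Condition 2 holds and $\max(n,d)\le N^{1-\epsilon}$, then the sampler (4) satisfies $R(P)\le N^{-a}$.*

When $d$ is proportional to $n$, this lowers the known requirement from $N\gg n^2$ to $N=n^{1+o(1)}$. The same construction gives an estimator whose entire distribution is Gaussian up to a very small error.

**Corollary 1.** *Fix $\epsilon$ and $a$. If Condition 2 holds and $d\le N^{1-\epsilon}$, there are a polynomial-time randomized estimator $\widetilde\theta$ and a known number $\sigma_N^2=N^{-1+o(1)}$ such that*

$$
\mathrm{TV}\big(\mathrm{law}(\widetilde\theta),\,\mathcal N(\theta,\sigma_N^2I_d)\big)\le N^{-a}.
$$

For comparison, the classical normal approximation for maximum likelihood in exponential families assumes $d^2=o(N)$ [16]. Corollary 1 allows nearly linear dimension, at the price of a subpolynomial increase in variance.

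### 3.2 Dimension-free guarantees for kernel classes

**Condition 3.**

(i) For a fixed $\delta>0$, we have $\delta\le e(Z)\le1-\delta$ almost surely.

(ii) The operator $\Sigma_\lambda$ is invertible, and $\langle\phi(Z),\Sigma_\lambda^{-1}\phi(Z)\rangle\le N^{1-\epsilon}$ almost surely.

No model for $e$ is assumed, and no pilot estimate is needed. Run the cascade with

$$
\mu=\rho\,(e-\tfrac12),\qquad B(z,x)=\rho\,(x-\tfrac12),\qquad\psi_z(u)=u, \tag{5}
$$

and draw $\widetilde X_j\sim\mathrm{Bernoulli}([\frac12+U_j/\rho]_0^1)$ independently.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $a\ge1$. If Condition 3 holds and $n\le N^{1-\epsilon}$, then*

$$
R(P)\le N^{-a}+\ell^{2J+3}\sqrt{n\,\mathcal A_\lambda(e-\tfrac12)} .
$$

The factor $\ell^{2J+3}$ is $N^{o(1)}$. The usual bound for ridge regression adds the effective dimension divided by $N$ to the approximation error. That variance term is absent here.

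If $\|\phi\|\le1$, then Condition 3(ii) holds automatically with $\lambda=N^{\epsilon-1}$. This gives the following immediate consequence.

**Corollary 2.** *Suppose that $\|\phi\|\le1$, that $e=\frac12+\langle h,\phi\rangle$, and that Condition 3(i) holds. For every covariate distribution and every $n\le N^{1-\epsilon}$,*

$$
R(P)\le N^{-a}+N^{o(1)}\,\|h\|\sqrt{n/N^{1-\epsilon}} .
$$

Since $\epsilon$ is arbitrary, any power $N=n^{\beta}$ with $\beta>1$ suffices when $\|h\|$ is bounded. This holds in every dimension and without eigenvalue decay. It covers Gaussian and Matérn kernels, bounded neural tangent kernels, and normalized features of a network trained on separate data.

### 3.3 Lower bounds

**Theorem 3.** *Let $n\to\infty$, let $N\ge1$ and $d$ depend on $n$, and let $Z$ be uniform on $\{-1,1\}^d$.*

*(i) Consider the logistic model with $\|\theta\|\le1$. If $N=o(n+d)$, every sampler has $\sup_PR(P)\to1$. If $N=o(n\sqrt d)$, every plug-in sampler has $\sup_PR(P)\to1$.*

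*(ii) Consider $\phi(z)=z/\sqrt d$ and $e=\frac12+\langle h,\phi\rangle$ with $\|h\|\le\frac14$. If $N=o(n)$, every sampler has $\sup_PR(P)\to1$ for $d=1$. If $N=o(n^{3/2})$, there is a sequence $d$ for which every plug-in sampler has $\sup_PR(P)\to1$.*

Thus the exponents in Theorem 1 and Corollary 2 cannot be improved, even when the covariate distribution is known. Moreover, no choice of propensity estimator lets a plug-in sampler attain them in general.

## 4 Discussions

We have determined, up to subpolynomial factors, the unlabeled sample size needed to reproduce the oracle CRT in smooth binary regression and over balls of bounded kernels. In both settings, generating treatments is polynomially cheaper than learning a model from which they can be drawn independently.

The results are asymptotic. The subpolynomial factors in our construction are large, and we make no claim about performance at practical sample sizes. We do not know whether they can be reduced to logarithms or constants. We have also treated only binary treatments, and our lower bounds do not cover tests that resample conditionally on the observed treatments. General treatment spaces and sparse models with $d>N$ are natural next cases.

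## Appendix A. Proofs of main results

The proofs use Lemmas 1 and 2, which are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

We couple the cascade with an ideal cascade whose responses are exactly Gaussian, and show that the distance between them contracts. Write $\mathcal A=\mathcal A_\lambda(\mu)$. Let $\mu_S$ be the vector of values of $\mu$ on $S$, and put $\mu_t=\mu_{\mathcal D_t}$.

*Step 1: operator bounds.* Let $E_t$ be the event $G_t\succeq N_t\Sigma_\lambda/4$. Since $N\rho^3\ell/N_t=\rho^3N^{o(1)}$, Lemma 2 shows that $E_t$ fails with negligible probability. A binomial tail bound gives $|S_t|\le2qN_t$, except with negligible probability. In that case $|S_{t+1}|\le4\rho^2N_t/\ell$.

Given the flags, each of $S_t$, $S_{t+1}$ and $Q$ is an i.i.d. sample. For each such set $S$, the upper bound in Lemma 2 and the event $E_t$ give

$$
\|\Phi_SG_t^{-1/2}\|^2\le\frac{6|S|+4N\rho^3\ell}{N_t}.
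$$

Therefore, except with negligible probability,

$$
\|\Phi_{S_{t+1}}G_t^{-1/2}\|^2\le\rho^2,\qquad\|\Phi_{S_t}G_t^{-1/2}\|^2\le13q\qquad(t<J), \tag{6}
$$

and

$$
\|\Phi_QG_J^{-1/2}\|^2\le\tau^2/2. \tag{7}
$$

As $\|\Phi_tG_t^{-1/2}\|\le1$, no $A_t$ is replaced by zero on these events. Moreover, (6) implies for $t<J$ that

$$
\|A_ty\|^2\le13q\rho^2\|y\|^2\quad\text{for every }y\text{ supported on }S_t. \tag{8}
$$

*Step 2: ridge bounds.* On $E_t$, define the fitted function $\mathcal R_ty=\langle G_t^{-1}\Phi_t^*y,\phi\rangle$. Since $\Sigma\preceq4G_t/N_t$,

$$
\|\mathcal R_ty\|_2^2\le4\|y\|^2/N_t . \tag{9}
$$

For any $h\in\mathcal H$, write $\mu=\langle h,\phi\rangle+r$, and let $r_t$ be the vector of values of $r$ on $\mathcal D_t$. Then

$$
\mathcal R_t\mu_t-\mu=-N_t\lambda\langle G_t^{-1}h,\phi\rangle+\mathcal R_tr_t-r .
$$

The first term has squared $L^2$ norm at most $4N_t\lambda^2\langle h,G_t^{-1}h\rangle\le4\lambda\|h\|^2$. By (9), the second has expected squared norm at most $4\|r\|_2^2$ on $E_t$. Taking the infimum over $h$ gives

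$$
\mathbb E\big[\mathbf 1_{E_t}\|\mathcal R_t\mu_t-\mu\|_2^2\big]\le15\mathcal A . \tag{10}
$$

*Step 3: the ideal cascade.* Condition on the covariates of all batches. Implement every conversion by applying its quantile function to an independent uniform variable. We construct vectors $V_t^\star\sim\mathcal N(\mu_t,I)$ that are independent of the labels, flags and uniform variables of later batches.

Given $S_1$, draw $W_1^\star\sim\mathcal N(\mu_{S_1},\rho^2I)$. Once $V_t^\star$ has been constructed, put

$$
W_{t+1}^\star=\mu_{S_{t+1}}+A_t(V_t^\star-\mu_t)+\zeta_t .
$$

The matrix $A_t$ depends only on the covariates and on $S_{t+1}$. Hence, given $S_{t+1}$, this vector has law exactly $\mathcal N(\mu_{S_{t+1}},\rho^2I)$. It is also independent of the labels and uniform variables of batch $t+1$. Note that we do not condition on $S_t$ here.

Given $W_t^\star$, convert $\mathcal D_t$ using these inputs and the same flags and uniform variables as in the actual cascade. Call the result $V_t^\circ$. Its coordinates are independent. By Lemma 1(iii), each is within $N^{-a-2}$ in total variation of the corresponding Gaussian law. A coordinatewise maximal coupling therefore produces $V_t^\star\sim\mathcal N(\mu_t,I)$ with

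$$
\mathbb P(V_t^\circ\ne V_t^\star)\le N_tN^{-a-2}.
$$

This completes the inductive construction.

*Step 4: contraction.* Let $\Omega$ be the event that all the $E_t$ hold, that (6) holds, and that $V_t^\circ=V_t^\star$ for all $t$. Then $\mathbb P(\Omega^c)\le2N^{-a-1}$. Put

$$
b_t=\mathbb E\big[\mathbf 1_\Omega\|V_t-V_t^\star\|^2\big].
$$

Unflagged observations use no input, so on $\Omega$ the vector $V_t-V_t^\star$ is supported on $S_t$. We also have

$$
W_{t+1}-W_{t+1}^\star=A_t(V_t-V_t^\star)+(A_t\mu_t-\mu_{S_{t+1}}).
$$

By Lemma 1(ii) and (8), on $\Omega$,

$$
\|V_{t+1}-V_{t+1}^\star\|^2\le26q\,\|V_t-V_t^\star\|^2+\frac2{\rho^2}\sum_{i\in S_{t+1}}(\mathcal R_t\mu_t-\mu)^2(Z_i).
$$

The set $S_{t+1}$ is independent of $\mathcal D_t$ and has expected size at most $qN$. Since $26q\le\rho\le\frac12$, (10) yields

$$
b_{t+1}\le\rho b_t+30\ell^3N\mathcal A.
$$

Converted responses lie in $[-L,L]$, so $b_1\le4L^2N$. It follows that

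$$
b_J\le N^{-2a-2}+60\ell^3N\mathcal A . \tag{11}
$$

*Step 5: the output.* Define $U^\star=\mu_Q+A_J(V_J^\star-\mu_J)+\zeta_J$. Given all the covariates, its law is $\mathcal N(\mu_Q,\tau^2I)$.

Given everything except $\zeta_J$, both $U$ and $U^\star$ are Gaussian with the same covariance, which is at least $\tau^2I/2$. Their total variation distance is therefore at most $\|\Delta\|/\tau$, where

$$
\Delta=A_J(V_J-V_J^\star)+A_J\mu_J-\mu_Q .
$$

Let $\Omega'$ be the intersection of $\Omega$ with (7). The sample $Q$ is independent of $\Omega$, $\mathcal D_J$, $V_J$ and $V_J^\star$. Thus (9), (10) and (11) give

$$
\mathbb E\big[\mathbf 1_{\Omega'}\|\Delta\|^2\big]\le\frac{8n\,b_J}{N_J}+30n\mathcal A\le\tau^2N^{-2a-2}+\ell^{4J+4}n\mathcal A,
$$

where we used $8n/N_J\le\tau^2$. By convexity of total variation and Jensen's inequality, the distance in the proposition is at most

$$
\mathbb P(\Omega'^c)+N^{-a-1}+\ell^{2J+2}\tau^{-1}\sqrt{n\mathcal A}.
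$$

Substituting $\tau=\rho/\ell$ proves Proposition 1. ∎

### A.2 Proof of Theorem 1

*The pilot estimate.* A union bound over coordinates shows that $\|Z\|>L\sqrt d$ has negligible probability. We may therefore analyze $\widehat\theta$ under the covariate law conditioned on $\|Z\|\le L\sqrt d$.

Let $\bar m$ be an antiderivative of $m$. The loss $\bar m(\vartheta^\top Z)-X\vartheta^\top Z$ is convex and $L\sqrt d$-Lipschitz in $\vartheta$. Its expectation has zero gradient at $\theta$ and Hessian $\mathbb E[m'(\vartheta^\top Z)ZZ^\top]$. By Condition 2 and the Cauchy–Schwarz inequality, there is a constant $t_0$ such that

$$
\mathbb E\big[(v^\top Z)^2\mathbf 1\{|\vartheta^\top Z|\le t_0\}\big]\ge\frac1{2K}\qquad(\|v\|=1,\ \|\vartheta\|\le K).
$$

The Hessian is therefore at least $cI$ on the ball of radius $K$.

We use the following standard bound [24, 8]. For convex $G$-Lipschitz losses on a ball of radius $K$, averaged projected stochastic gradient descent with $k$ observations and step size of order $K/(G\sqrt k)$ has excess risk at most $CKG\sqrt{(1+x)/k}$ with probability at least $1-e^{-x}$. Taking $x=L^2$ gives, except with negligible probability,

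$$
\|\widehat\theta-\theta\|^2\le CL^2\sqrt{d/N}\le CL^2N^{-\epsilon/2}. \tag{12}
$$

*Verification of Condition 1.* Fix a pilot estimate satisfying (12), and let

$$
\mathcal G=\big\{z:\ \|z\|\le L\sqrt d,\quad|\widehat\theta^\top z|\le L^{3/5},\quad|(\theta-\widehat\theta)^\top z|\le\rho\big\}.
$$

By Condition 2(iii), $\mathbb P(Z\notin\mathcal G)$ is negligible. Replace the law of all remaining covariates, including $Q$, by its conditional law on $\mathcal G$. This changes both laws in (1) by a negligible amount and leaves $e$ unchanged. The sampler does not need to know $\mathcal G$.

Under the new law, $\Sigma\succeq I/(2K)$. Hence $z^\top\Sigma^{-1}z\le2KdL^2\le N\rho^3$, and also $n\le N\rho^3$. On $\mathcal G$ we have

$$
1/m'(\widehat\eta)\le Ke^{KL^{3/5}}=o(\ell/L).
$$

The choices (3) therefore satisfy $|B|\le1/(4L)$ and $|\psi_z^{(k)}|\le C\ell^{k-1}/m'(\widehat\eta)\le\ell^k$. Relation (2) and the bound $|\mu|\le\rho$ are immediate. Since $\mu$ is linear, $\mathcal A_0(\mu)=0$. By Proposition 1, we may replace $U$ by $U^\star$ at a cost of $N^{-a}/2$.

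*The final draw.* Given $Q$, the variables $\ell U_j^\star$ are independent with laws $\mathcal N((\theta-\widehat\theta)^\top Z_j,\rho^2)$. By the Hermite identity and Taylor's theorem, the sum in (4) has mean $e(Z_j)+O(\rho^{J+1})$.

Except with negligible probability, $|\ell U_j^\star|\le\rho L$. The sum is then within $C\rho L$ of $m(\widehat\theta^\top Z_j)$. Integrating the lower bound on $m'$ shows that the latter value is at least $K^{-2}e^{-KL^{3/5}}$ away from both $0$ and $1$, so the projection in (4) is inactive. The sum has bounded second moment, and hence the projection changes its mean by a negligible amount.

The resulting treatments are thus independent given $Q$, with success probabilities $e(Z_j)+O(\rho^{J+1})$. Summing these errors over $j\le n$ proves Theorem 1. ∎

### A.3 Proof of Corollary 1

Keep the conditioning of Section A.2. Put $\sigma_N^2=\ell^3/N_J$ and define

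$$
\widetilde\theta=\widehat\theta+\ell G_J^{-1}\Phi_J^*V_J+\zeta,\qquad\zeta\sim\mathcal N(0,\sigma_N^2I-\ell^2G_J^{-1}).
$$

The event $E_J$ depends only on the covariates, and on it $\ell^2G_J^{-1}\preceq\sigma_N^2I/2$. Also $\ell G_J^{-1}\Phi_J^*\mu_J=\theta-\widehat\theta$. Replacing $V_J$ by $V_J^\star$ therefore gives exactly the law $\mathcal N(\theta,\sigma_N^2I)$ on $E_J$.

Given everything except $\zeta$, this replacement shifts the mean by a vector of squared norm at most $\sigma_N^2\|V_J-V_J^\star\|^2/2$. The covariance of $\zeta$ is at least $\sigma_N^2I/2$. The total variation cost is thus at most $\mathbb P(\Omega^c)+\sqrt{b_J}$. The claim follows from (11) with $\mathcal A=0$. ∎

### A.4 Proof of Theorem 2

The choices (5) satisfy Condition 1, and $\mathcal A_\lambda(\mu)=\rho^2\mathcal A_\lambda(e-\frac12)$. By Proposition 1, replacing $U$ by $U^\star$ costs at most

$$
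\tfrac12N^{-a}+\ell^{2J+3}\sqrt{n\mathcal A_\lambda(e-\tfrac12)}.
$$

Given $Q$, the variables $\frac12+U_j^\star/\rho$ are independent with laws $\mathcal N(e(Z_j),\ell^{-2})$. By Condition 3(i), projecting them onto $[0,1]$ changes their means by a negligible amount. The resulting treatments are conditionally independent, with success probabilities negligibly far from $e(Z_j)$. This proves Theorem 2. ∎

### A.5 Proof of Theorem 3

Both models can be written as $\mathbb E[2X-1\mid Z]=g(\theta^\top Z)$. In (i), $g(t)=\tanh(t/2)$ and $\|\theta\|\le1$. In (ii), $g(t)=t/2$ and $\|\theta\|\le d^{-1/2}$. In both cases,

$$
\mathrm{KL}(P_\theta\,\|\,P_0)\le\mathbb E\,g(\theta^\top Z)^2\le\|\theta\|^2/4. \tag{13}
$$

Write $\xi_j=(2X_j-1)Z_j$, for either the true or the generated treatments. By passing to subsequences, it suffices to treat three cases.

*Case 1: $N=o(n)$, any sampler.* Choose integers $\kappa\to\infty$ with $\kappa^4N/n\to0$. For $1\le i\le\kappa$, let $\theta_i$ have first coordinate $i\kappa/\sqrt n$ and all other coordinates zero. By (13) and Pinsker's inequality, the laws of the generated sample under the $\theta_i$ are uniformly within $o(1)$ of its law under $\theta=0$.

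For true data, the first coordinate of $n^{-1}\sum_j\xi_j$ has mean $g(i\kappa/\sqrt n)$ and variance at most $1/n$. These means are separated by $c\kappa/\sqrt n$. Hence there are $\kappa$ disjoint events, of which the $i$th has probability at least $1-C/\kappa^2$ under $P_{\theta_i}^{\otimes n}$. One of these events has probability at most $1/\kappa$ for the generated sample under $\theta=0$. The risk at the corresponding $\theta_i$ tends to one.

*A prior for the remaining cases.* Let $\theta=r\omega/\sqrt d$, where $\omega$ is uniform on $\{-1,1\}^d$, $r\le1$ and $nr^2\to\infty$. Define

$$
T_1=\frac1n\sum_j\theta^\top\xi_j .
$$

We have $\mathbb E(\theta^\top Z)^2=r^2$ and $\mathbb E(\theta^\top Z)^4\le3r^4$. Also $tg(t)\ge ct^2$ for $|t|\le4$. For true data, $T_1$ therefore has mean at least $2c_0r^2$ for some constant $c_0>0$, and variance at most $r^2/n$. Thus

$$
P_\theta^{\otimes n}(T_1\ge c_0r^2)\to1\quad\text{uniformly in }\omega. \tag{14}
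$$

By (13), the mutual information between $\omega$ and $\mathcal D$ is at most $Nr^2/4$. For every fixed unit vector $v$, we have $\mathbb E\exp((\omega^\top v)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality then shows, as in [14], that any unit vector $\widehat v$ computed from $\mathcal D$ and independent randomness satisfies

$$
\mathbb E(\theta^\top\widehat v)^2\le r^2(Nr^2+2)/d . \tag{15}
$$

*Case 2: $N=o(d)$, any sampler, model (i).* Take $r=1$ and let $\Gamma=\mathbb E[\theta\theta^\top\mid\mathcal D]$, which has trace one. Applying (15) to its leading eigenvector gives $\mathbb E\|\Gamma\|\le(N+2)/d$.

Given $\mathcal D$, the generated sample is independent of $\theta$. For $j\ne k$, we have $\mathbb E[(Z_j^\top\Gamma Z_k)^2\mid\mathcal D]=\mathrm{tr}\,\Gamma^2\le\|\Gamma\|$. Hence, for generated data,

$$
\mathbb ET_1^2\le\frac1{n^2}\sum_{j,k}\mathbb E|Z_j^\top\Gamma Z_k|\le\frac1n+\sqrt{\frac{N+2}d}\to0 .
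$$

The event in (14) thus has vanishing probability for generated data, on average over $\omega$. This proves the claim in Case 2.

*Case 3: $N=o(n\sqrt d)$ and $d\to\infty$, plug-in samplers.* Take $r^2=\kappa/n$, where $\kappa\to\infty$, $\kappa\le n$ and $\kappa N/(n\sqrt d)\to0$. In model (ii), choose $\kappa\to\infty$ with $\kappa^{3/2}N/n^{3/2}\to0$ and set $d=\lfloor n/\kappa\rfloor$. All these requirements then hold, and $r\le d^{-1/2}$.

For true data given $\theta$, and for generated data given $(\theta,\widehat e)$, the $\xi_j$ are i.i.d. with second moment matrix $I$. Let $u$ be their conditional mean, and put

$$
T_2=\frac1{n(n-1)}\sum_{j\ne k}\xi_j^\top\xi_k .
$$

This statistic has conditional mean $\|u\|^2$ and conditional variance at most $4\|u\|^2/n+2d/(n(n-1))$. Consequently,

$$
\tfrac12\|u\|^2-O_P(\sqrt d/n)\le T_2\le2\|u\|^2+O_P(\sqrt d/n). \tag{16}
$$

For true data, Bessel's inequality gives $\|u\|\le r/2$. By (14) and (16), the event

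$$
\{T_1\ge c_0r^2\}\cap\{T_2\le\kappa\sqrt d/n\} \tag{17}
$$

has probability tending to one.

For generated data, $T_1=\theta^\top u+o_P(r^2)$, and $u$ is determined by $\widehat e$. By (16), the second inequality in (17) forces $\|u\|^2\le3\kappa\sqrt d/n$, apart from an event of vanishing probability. When this bound holds, (15) applied to the direction of $u$ gives

$$
\frac{(\theta^\top u)^2}{r^4}=O_P\Big(\frac{\kappa\sqrt d}{n}\cdot\frac{N+r^{-2}}{d}\Big)=O_P\Big(\frac{\kappa N}{n\sqrt d}+\frac1{\sqrt d}\Big)=o_P(1).
$$

So (17) has vanishing probability for generated data, on average over $\omega$. This completes the proof of Theorem 3. ∎

## Appendix B. Technical lemmas

### B.1 Lemma 1 and its proof

**Lemma 1.** *Assume Condition 1(i)–(ii), and fix $z$.*

*(i) Both $f_0$ and $f_1$ are densities lying between $\gamma/2$ and $3\gamma/2$.*

*(ii) Every quantile of $f_1(\cdot\mid z,w)$ is a $\rho^{-1}$-Lipschitz function of $w$.*

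*(iii) Suppose that the label follows its true conditional law, that the input follows $\mathcal N(\mu(z),\rho^2)$, and that both are independent of the flag. Then the converted response is within $N^{-a-2}$ of $\mathcal N(\mu(z),1)$ in total variation.*

*Proof.* We omit $z$. Since $\gamma$ is symmetric, $\Lambda'(0)=0$, and hence $c_0=c_1=0$. Also $\int F(u,v)\gamma(v)\,dv=0$ for all $u$, so $\int c_k\gamma=0$ for every $k$.

For $|u|\le\rho$ we have $\Lambda(u)\ge1$ and $|\Lambda^{(k)}(u)|\le CL^k$. Together with Condition 1(ii), this gives

$$
|\partial_u^kF(u,v)|\le CL\ell^k\qquad(2\le k\le J+1,\ |u|\le\rho,\ |v|\le L). \tag{18}
$$

For $|w|\le\rho L$, we have $|H_k(w)|\le C(\rho L)^k$ and $|H_k'(w)|\le C(\rho L)^{k-1}$. As $\ell\rho L\to0$, it follows that

$$
\frac1q\Big|\sum_{k=2}^Jc_k(v)H_k(w)\Big|\le\frac{CL^3}{\ell}\le\frac12,\qquad
\frac1q\Big|\sum_{k=2}^Jc_k(v)H_k'(w)\Big|\le\frac{CL^2}{\ell\rho}\le\frac1{3\rho}. \tag{19}
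$$

The first bound proves (i) for $f_1$. For $f_0$, use $|vB|/(1-q)\le\frac12$.

For (ii), let $D(v,w)$ be the distribution function of $f_1(\cdot\mid w)$, and take $|w|<\rho L$. Since $\partial_wf_1$ integrates to zero, (19) and the Gaussian Mills ratio bound give

$$
|\partial_wD(v,w)|\le\frac1{3\rho}\int_{|v|}^L\gamma\le\frac{\sqrt{\pi/2}}{3\rho}\,\gamma(v).
$$

On the other hand, $\partial_vD\ge\gamma(v)/2$. Implicit differentiation bounds the derivative of each quantile by $\sqrt{2\pi}/(3\rho)<1/\rho$. The projection $w\mapsto\bar w$ is 1-Lipschitz, which proves (ii).

For (iii), the input $W$ exceeds $\rho L$ in absolute value with negligible probability. By the Cauchy–Schwarz inequality, $\mathbb EH_k(\bar W)-\mu^k$ is negligible. The density of the converted response is

$$
\gamma(v)\Big(1+v\psi(\mu)+\sum_{k=2}^Jc_k(v)\,\mathbb EH_k(\bar W)\Big).
$$

By (18) and Taylor's theorem, it differs from $\gamma(v)e^{\mu v}/\Lambda(\mu)$ by at most $CL(\ell\rho)^{J+1}\gamma(v)$. The latter density is that of $\mathcal N(\mu,1)$ conditioned on $[-L,L]$, and this conditioning has negligible effect. Since $\rho^{J+1}\le N^{-2a-4}$, part (iii) follows. ∎

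### B.2 Lemma 2 and its proof

**Lemma 2.** *Assume Condition 1(iii), and put $b=N\rho^3$. For an i.i.d. sample $S$ of size $k\le N$, except with negligible probability,*

$$
(k/2-b\ell)\,\Sigma_\lambda\preceq\Phi_S^*\Phi_S+k\lambda I\preceq(3k/2+b\ell)\,\Sigma_\lambda .
$$

*Proof.* We use the matrix Bernstein inequality with intrinsic dimension [20, Theorem 7.7.1]. Let $M_i$ be independent centered symmetric matrices with $\|M_i\|\le b$ and $\sum_i\mathbb EM_i^2\preceq\Xi$. For $t\ge\|\Xi\|^{1/2}+b/3$,

$$
\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge t\Big)\le\frac{8\,\mathrm{tr}\,\Xi}{\|\Xi\|}\exp\Big(-\frac{t^2/2}{\|\Xi\|+bt/3}\Big).
$$

The bound does not involve the ambient dimension, so it extends to $\mathcal H$ by finite-dimensional projection; see also [10].

Put $x_i=\Sigma_\lambda^{-1/2}\phi(Z_i)$, $\Gamma=\mathbb E[x_i\otimes x_i]$ and $M_i=x_i\otimes x_i-\Gamma$. Then $\|x_i\|^2\le b$, $\Gamma\preceq I$ and $\mathrm{tr}\,\Gamma\le b$. Let $\Gamma'$ be obtained from $\Gamma$ by raising one largest eigenvalue to $1$. We may take $\Xi=kb\,\Gamma'$, for which $\|\Xi\|=kb$ and $\mathrm{tr}\,\Xi/\|\Xi\|\le b+1$.

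With $t=k/2+b\ell$, the probability above is at most $8(b+1)e^{-3\ell/14}$, which is negligible. The identity

$$
\sum_iM_i=\Sigma_\lambda^{-1/2}(\Phi_S^*\Phi_S+k\lambda I)\Sigma_\lambda^{-1/2}-kI
$$

now proves the lemma. ∎
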